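\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}

\newcommand{\C}{\mathrm{C}}
\newcommand{\CB}{\mathrm{C}_{\mathrm{B}}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}_n}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\bX}{\overline{\mathbf{X}}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Tv}{\bm{\Theta}}
\newcommand{\tv}{\bm{\theta}}
\newcommand{\Hv}{\mathsf{H}}
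\newcommand{\Iv}{\mathsf{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Ball Minimizes Gaussian Channel Capacity among Convex Constraints of Equal Volume, up to an SNR That Grows with the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An isoperimetric inequality is derived for the capacity of vector Gaussian channels under peak amplitude constraints. Among all convex regions of given volume in $\mathbb{R}^n$, the Euclidean ball is shown to be the only one of least capacity, provided that the signal-to-noise ratio (SNR) of that ball is at most $c\,n^{1/20}$. Here $c>0$ is an absolute constant, which is not evaluated. The result thus covers every dimension at low SNR, and every fixed SNR in sufficiently high dimension. In this range it gives the best possible capacity lower bound in terms of volume, together with a remainder that is quadratic in the distance of the region from a ball. Convexity cannot be dropped: in each dimension $n\geq 3$ there is an interval of SNRs on which a spherical shell has less capacity than the ball of the same volume. Finally, the bound is specialized to multiple-input multiple-output (MIMO) fading channels with total and per-antenna amplitude constraints.
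\end{abstract}

\section{Introduction}

Under an average power constraint, the capacity of a Gaussian channel has a closed form, both for one antenna~\cite{Shannon} and for many~\cite{Telatar}. Two channels can then be compared by evaluating two formulas.

No such formula is available under the peak amplitude constraints that model power amplifiers. The noiseless received signal is confined to a region $\sK$, shaped by the amplifiers and by the channel matrix. To leading order at high signal-to-noise ratio (SNR) only the volume of $\sK$ matters, but at any finite SNR its shape matters too.

The best understood shape is the ball. In~\cite{Smith}, Smith shows that the optimal scalar input takes finitely many values. In higher dimension the optimal input lies on finitely many concentric spheres~\cite{Shamai,Rassouli}, and the authors of~\cite{DAPS} determine when one sphere suffices. For other shapes one mostly has bounds. In~\cite{Dytso}, the entropy power inequality (EPI) gives a lower bound in terms of the volume of $\sK$. In~\cite{FFMB}, Favano, Ferrari, Magarini, and Barletta build on~\cite{Jog} to obtain a sphere packing (SP) upper bound in terms of all the intrinsic volumes of a convex $\sK$.

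Among convex regions of given volume, the EPI bound is constant and the SP bound is smallest for the ball. This suggests a question that, to our knowledge, has not been studied: \emph{is the capacity itself smallest for the ball?} The two bounds cannot decide it, because they do not meet for the ball at any finite SNR.

\subsection*{Contribution}

In this paper, we prove that the answer is positive for convex regions in $\mathbb{R}^n$ whenever the SNR of the ball is at most $c\,n^{1/20}$, for an absolute constant $c>0$. The comparison has no error term, although in general neither capacity is known. In this range, it replaces the EPI bound and its refinement by rearrangement~\cite{WM} with the optimal bound in terms of volume, and it shows that only balls attain that bound. We also prove that the answer is negative for nonconvex regions in every dimension $n\geq3$, at SNRs just above the point where the optimal input of the ball ceases to be a single sphere. For large $n$, these SNRs lie within the range of the positive result. We do not settle the convex case at SNRs above $c\,n^{1/20}$.

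\subsection*{Structure of the Paper}

Section~\ref{S:prelim} collects the tools that we take from the literature, and Section~\ref{S:model} describes the channel. Earlier bounds are discussed in Section~\ref{S:prev}. Section~\ref{S:main} derives the isoperimetric bound and the nonconvex counterexample. Section~\ref{S:cases} treats two transmitter configurations, and Section~\ref{S:concl} lists what remains open.

\subsection*{Notation}

Vectors are bold, sets are calligraphic, and matrices are sans serif. Logarithms are natural. The unit ball of $\mathbb{R}^n$ is $\sB$, and a convex body is a compact convex set with nonempty interior. We write $\gamma$ for the standard Gaussian law on $\mathbb{R}^n$ and for its density, and $\omega$ for the uniform law on the unit sphere. The variables $\Zv\sim\gamma$, $\Uv\sim\omega$, and $\chi$, which is distributed as $\norm{\Zv}$, are independent. Relative entropy is $\D(\cdot\|\cdot)$; its arguments may be laws, densities, or random vectors.

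\section{Preliminaries}\label{S:prelim}

A law $\mu$ has \emph{Poincar\'e constant at most $L$} if $\Var_\mu (f)\leq L\int\norm{\nabla f}^2d\mu$ for all Lipschitz $f$. On the sphere, $\nabla$ is the spherical gradient. The Poincar\'e constant of a sum of independent vectors is at most the sum of their constants.

Let $\mu$ be the uniform law on a convex body $\sK\subset\mathbb{R}^n$, $n\geq2$, and let $s^2$ be the largest eigenvalue of its covariance matrix. Let $\mu^+(\sA)$ be the perimeter of $\sA$ in the interior of $\sK$, divided by $\Vol(\sK)$. Let $\psi$ be the least number such that $\mu(\sA)\leq\psi\,\mu^+(\sA)$ whenever $\mu(\sA)\leq1/2$. Klartag~\cite{Klartag} proves that
\begin{align}\label{eq:KLS}
\psi^2\leq c_0\,s^2\log n
\end{align}
for an absolute constant $c_0\geq1$. By the coarea formula,
\begin{align}\label{eq:cheeger}
\int u\,d\mu\leq\psi\int\norm{\nabla u}\,d\mu
\quad\text{for Lipschitz }u\geq0\text{ with }\mu(u>0)\leq1/2.
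\end{align}
Apply~\eqref{eq:cheeger} to the squares of the positive and negative parts of $f$ minus its median, and use the Cauchy--Schwarz inequality. This standard argument shows that the Poincar\'e constant is at most $4\psi^2$. Moreover, the function $v\mapsto\inf\{\mu^+(\sA):\mu(\sA)=v\}^{n/(n-1)}$ is concave~\cite{Kuwert,Milman,RV}. Comparing its values at $v$ and at $1/2$ gives
\begin{align}\label{eq:profile}
\mu^+(\sA)\geq 2^{-1/n}\mu(\sA)^{1-1/n}/\psi\quad\text{if }\mu(\sA)\leq1/2.
\end{align}

For a law $\pi$ with density $f$ with respect to $\pi_0$, let $\J(\pi\|\pi_0)\triangleq\int\norm{\nabla\log f}^2d\pi$. Suppose that $\pi$ is a law on $\mathbb{R}^n$ with zero mean and Poincar\'e constant at most $L>1$. Fathi, Indrei, and Ledoux~\cite[Theorem~1]{FIL} prove that $2\D(\pi\|\gamma)\leq\frac{1-\lambda+\lambda\log\lambda}{(1-\lambda)^2}\J(\pi\|\gamma)$, where $\lambda=1/L$. Since $\log\lambda\leq-2(1-\lambda)/(1+\lambda)$, this implies
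\begin{align}\label{eq:FIL}
\J(\pi\|\gamma)\geq2(1+1/L)\,\D(\pi\|\gamma).
\end{align}

Finally, let $n\geq3$ and let $\mathcal{P}_\tau$ be the heat semigroup on the unit sphere, generated by half the Laplacian. The sphere has Ricci curvature $n-2$, so that~\cite[Section~4.7]{BGL}
\begin{align}\label{eq:BE}
\norm{\nabla\mathcal{P}_\tau f}^2\leq e^{-(n-2)\tau}\mathcal{P}_\tau\norm{\nabla f}^2,\qquad
\mathcal{P}_\tau f^2-(\mathcal{P}_\tau f)^2\leq\frac{1-e^{-(n-2)\tau}}{n-2}\,\mathcal{P}_\tau\norm{\nabla f}^2.
\end{align}
Consider a Brownian motion in $\mathbb{R}^n$ started at a fixed positive distance from the origin. Its squared norm $W_u$ is a diffusion with generator $2w\partial_w^2+n\partial_w$. Its direction at time $u$ is a spherical Brownian motion, independent of the process $W$, evaluated at the time $\tau_u\triangleq\int_0^u dv/W_v$. This is the skew product decomposition~\cite[Section~7.15]{IM}.

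\section{System Model}\label{S:model}

We consider the channel
\begin{align}
\Yv=\Hv\Xv+\sigma_z\Zv,\qquad \Xv\in\sX\subset\mathbb{R}^n,
\end{align}
where $\sX$ is compact and $\Hv$ is a fixed invertible matrix known at both ends. The complex $N\times N$ multiple-input multiple-output (MIMO) model of~\cite{FFMB} is of this form with $n=2N$. The capacity depends only on $\sK\triangleq\Hv\sX/\sigma_z$. From now on we therefore let the input take values in $\sK$, and we write
\begin{align}
\I(\Xv)\triangleq\I(\Xv;\Xv+\Zv),\qquad \C(\sK)\triangleq\max_{\Xv\in\sK}\I(\Xv),\qquad \CB(R)\triangleq\C(R\sB).
\end{align}
The \emph{volume radius} $R$ of $\sK$ is defined by $\Vol(\sK)=\Vol(R\sB)$. We set
\begin{align}
P\triangleq\frac{R^2}{n},\qquad Q\triangleq1+P,\qquad\rho\triangleq\frac PQ,\qquad
\alpha(\sK)\triangleq\min_{\zv}\frac{\Vol\big(\sK\,\triangle\,(\zv+R\sB)\big)}{\Vol(\sK)}.
\end{align}
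Thus $P$ is the SNR of the ball that has the volume of $\sK$. The asymmetry $\alpha(\sK)$ is at most $2$, and for a convex body it vanishes only if $\sK$ is a ball.

We use three standard facts. First, let $\Xv$ and $\Xv_0$ be bounded inputs with output densities $q$ and $q_0$. Then
\begin{align}\label{eq:id}
\I(\Xv)=\E[i(\Xv)]-\D(q\|q_0),\qquad i(\xv)\triangleq\D(\xv+\Zv\,\|\,q_0).
\end{align}

Second, by~\cite{GSV} the derivative of $\I(t\Xv)$ with respect to $\log t$ is the minimum mean square error in estimating $t\Xv$ from $t\Xv+\Zv$. This error is at most $n$. If $\norm{t\Xv}\leq R$, the linear estimator with gain $\rho$ shows that it is at most $n\rho$. Hence, for $\lambda\geq1$ and compact $\sK$,
\begin{align}\label{eq:scale}
\C(\lambda\sK)\leq\C(\sK)+n\log\lambda,\qquad \CB(R)\leq\CB(R/\lambda)+n\rho\log\lambda.
\end{align}

Third, the following holds by~\cite[Theorems~1 and~2]{DAPS}. An input $\Xv_0\in R\sB$ is optimal for the ball if and only if $i\leq\I(\Xv_0)$ on $R\sB$, with equality on the support of $\Xv_0$. The optimal law is unique. It is therefore the law of $RS\Uv$ for some $S\in[0,1]$ independent of $\Uv$. We have $S\equiv1$ if and only if $R\leq\bar R_n$, where the threshold satisfies $\bar R_n/\sqrt n\to1.8609\ldots$

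\section{Previously Proposed Bounds}\label{S:prev}

The EPI lower bound of~\cite{Dytso}, obtained from the uniform input on $\sK$, is
\begin{align}\label{eq:EPI}
\C(\sK)\geq\frac n2\log\big(1+Pe^{-2d_n/n}\big),\qquad
d_n\triangleq\frac n2\log\frac{2\pi e}{n}-\log\Vol(\sB)=\frac12\log(\pi n)+O(1/n).
\end{align}
The rearrangement inequality of Wang and Madiman~\cite{WM} improves it to $\C(\sK)\geq\I(\Xv_{\mathrm u})$, where $\Xv_{\mathrm u}$ is uniform on $R\sB$. This is the best earlier bound in terms of volume that we know of. It holds at all SNRs and needs no convexity. However, $\I(\Xv_{\mathrm u})<\CB(R)$ for every $R$, since the optimal input of the ball has no density. The ratio of the two sides tends to $n/(n+2)$ at low SNR.

The SP upper bound of~\cite{FFMB} is nondecreasing in each intrinsic volume of $\sK$. By the Alexandrov--Fenchel inequalities~\cite{Schneider}, the ball minimizes all of them at fixed volume, and so it minimizes the SP bound. The same holds for the minimax regret of the Gaussian model with mean in $\sK$, which Mourtada~\cite{Mourtada} expresses through intrinsic volumes. For the capacity, which is the minimax redundancy of that model, \cite{Mourtada} gives a characterization up to constant factors. Sharper results for particular shapes are given in~\cite{FFMB2}, for Cartesian products, and in~\cite{DBK}, for small ellipses.

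A region can be arbitrarily close to a ball. Hence no estimate that loses a fixed amount at the ball can show that $\C(\sK)\geq\CB(R)$. In the next section we construct an input for which all losses are proportional to a measure of the distance from the ball.

\section{Isoperimetric Lower Bound}\label{S:main}

\begin{theorem}\label{T:main}
There is an absolute constant $c>0$ with the following property. Let $n\geq2$, and let $\sK\subset\mathbb{R}^n$ be a convex body with volume radius $R$. If $P=R^2/n\leq c\,n^{1/20}$, then
\begin{align}\label{eq:main}
\C(\sK)\geq\CB(R)+\frac{c\,P}{(1+P)^3\log^2n}\,\alpha(\sK)^2 .
\end{align}
In particular, $\C(\sK)\geq\CB(R)$ in this range, with equality only if $\sK$ is a ball.
\end{theorem}

The idea is to stretch the optimal input of the ball radially onto $\sK$, and to choose each direction in proportion to the volume of $\sK$ that lies along it. Let $\Delta$ be the relative entropy of this law of directions with respect to $\omega$. The extra energy gains about $\rho\Delta$, while the nonuniform directions can lose about $\rho\Delta$. This balance is unavoidable for a translated ball. Once $\sK$ is centered, convexity provides a spectral gap that makes the loss smaller than the gain. Regions too elongated to have a useful gap are cut in two.

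In Sections~\ref{S:long}--\ref{S:end} we prove~\eqref{eq:main} for $P\leq n^{1/20}$ and $n\geq n_0$, where $n_0$ is a large absolute constant. The remaining dimensions are treated in Section~\ref{S:small}.

\subsection{Elongated Regions}\label{S:long}

We call $\sK$ \emph{elongated} if $s^2\geq512\,Q^2\log Q$. In that case, consider the marginal of $\mu$ in a direction of variance $s^2$. It is log-concave, so its density is at most $1/s$~\cite[Lemma~5.5]{LV}. Put $\eta\triangleq1/(4Q)$. Let $\sK_-$ and $\sK_+$ be the parts of $\sK$ below the quantile $(1-\eta)/2$ and above the quantile $(1+\eta)/2$. They are convex bodies with volume radius $R'=((1-\eta)/2)^{1/n}R$. The slab between them has width $w\geq\eta s$, so $w^2\geq32\log Q$.

Let a fair bit select the optimal input of $\sK_-$ or that of $\sK_+$. A threshold in the middle of the slab recovers the bit with error probability at most $p\triangleq\Pr(Z_1>w/2)$. A square contains its inscribed disc, and therefore
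\begin{align}
4p(1-p)=1-\Pr(|Z_1|\leq w/2)^2\leq e^{-w^2/8}\leq Q^{-4}.
\end{align}
The binary entropy of $p$ is at most $2\sqrt{p(1-p)}\log2$. By Fano's inequality, the output thus carries at least $(1-Q^{-2})\log2=\rho(1+1/Q)\log2$ nats about the bit. On the other hand, \eqref{eq:scale} gives
\begin{align}
\CB(R)-\CB(R')\leq\rho\log\frac2{1-\eta}\leq\rho\Big(\log2+\frac1{3Q}\Big).
\end{align}
Since $\log2>2/3$, the chain rule yields
\begin{align}\label{eq:long}
\C(\sK)-\CB(R)\geq\frac{\C(\sK_-)+\C(\sK_+)}2-\CB(R')+\frac{\rho}{3Q}.
\end{align}

\subsection{Spectral Gap of the Direction}\label{S:gap}

In Sections~\ref{S:gap}--\ref{S:near} we assume that $\sK$ is not elongated. By considering $P\leq1$ and $P>1$ separately, we see that $Q^2\log Q\leq2PQ\log n$. Then~\eqref{eq:KLS} gives $\psi^2\leq\Lambda P$, where we define
\begin{align}
\Lambda\triangleq1024\,c_0\,Q\log^2n,\qquad L\triangleq64\Lambda,\qquad\kappa\triangleq\frac1{2L},\qquad b\triangleq\sqrt{n\Lambda}.
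\end{align}
Equivalently, $\psi/R\leq b/n$. Since $Q\leq2n^{1/20}$, as $n\to\infty$ we have, uniformly in $P$,
\begin{align}\label{eq:limits}
\frac{Q^3\Lambda}{n^{1/4}}\to0,\qquad\frac{Q^2\Lambda^{5/2}}{n^{1/2}}\to0,\qquad
\frac bn\to0,\qquad\frac1{n\kappa}\to0,\qquad\frac{Q\,d_n}{\kappa b}\to0.
\end{align}
We take $n_0$ so large that these quantities are as small as needed below.

Let $\bX\sim\mu$. We place the origin at a minimizer of $\zv\mapsto\E\norm{\bX-\zv}$. The direction $\Tv\triangleq\bX/\norm{\bX}$ then has zero mean. It follows that the origin is interior to $\sK$, since otherwise $\Tv$ would lie almost surely in an open half-space. Write $\sK=\{r\tv:\norm{\tv}=1,\ 0\leq r\leq R\,t(\tv)\}$. The law $\nu$ of $\Tv$ is given by $d\nu=t^n d\omega$, and
\begin{align}
\bX=RTV\Tv,\qquad T\triangleq t(\Tv),
\end{align}
where $V^n$ is uniform on $[0,1]$ and independent of $\Tv$. Let $G\triangleq n\log T$ and $\varphi(g)\triangleq g-1+e^{-g}$. Since $\E[e^{-G}]=1$, we have
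\begin{align}\label{eq:Delta}
\Delta\triangleq\D(\nu\|\omega)=\E[G]=\E[\varphi(G)],\qquad\text{and we note that}\quad\varphi(g)\geq\frac{g^2}{2+|g|}.
\end{align}
By Pinsker's inequality, $\alpha(\sK)\leq\int|t^n-1|\,d\omega\leq\sqrt{2\Delta}$. Our goal is to prove
\begin{align}\label{eq:goal}
\C(\sK)\geq\CB(R)+\frac{\rho\kappa}{4Q}\,\Delta .
\end{align}

We first show that $\nu$ has Poincar\'e constant at most $L/n$. Radial projection is singular at the origin, so we use a Hardy inequality; see~\cite{KM} for a related use of such inequalities. Among sets of given volume, a centered ball maximizes the integral of $1/\norm{\xv}$. Together with~\eqref{eq:profile}, this gives, for $\mu(\sA)\leq1/2$,
\begin{align}\label{eq:hardy}
\int_{\sA}\frac{d\mu}{\norm{\xv}}\leq\frac n{n-1}\,\frac{\mu(\sA)^{1-1/n}}R\leq\frac{2\psi}R\,\mu^+(\sA).
\end{align}
Let $f\geq0$ be Lipschitz on the sphere, with $\nu(f>0)\leq1/2$, and let $u(\xv)\triangleq\norm{\xv}f(\xv/\norm{\xv})$. Integrating~\eqref{eq:hardy} over the superlevel sets of $u$ gives
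\begin{align}
\int f\,d\nu\leq\frac{2\psi}R\int\norm{\nabla u}\,d\mu\leq\frac{2\psi}R\int(f+\norm{\nabla f})\,d\nu .
\end{align}
As $\psi/R\leq1/4$, the law $\nu$ satisfies~\eqref{eq:cheeger} with $4\psi/R$ in place of $\psi$. Its Poincar\'e constant is thus at most $64\psi^2/R^2\leq L/n$.

Next, let $\nu_\tau$ be the law of a spherical Brownian motion at time $\tau>0$, started from $\nu$. It has zero mean, because the coordinates are eigenfunctions of the Laplacian. Moreover,
\begin{align}
\Var_{\nu_\tau}(f)=\Var_\nu(\mathcal{P}_\tau f)+\int\big(\mathcal{P}_\tau f^2-(\mathcal{P}_\tau f)^2\big)d\nu\leq\frac Ln\int\norm{\nabla f}^2d\nu_\tau,
\end{align}
by~\eqref{eq:BE} and because $1/(n-2)\leq L/n$.

Let $\pi_\tau$ be the law of $\chi\Tv_\tau$, where $\Tv_\tau\sim\nu_\tau$ is independent of $\chi$. We bound its Poincar\'e constant by conditioning on the direction, in the manner of~\cite{Bobkov}. The law of $\chi$ is more log-concave than the standard Gaussian, so its Poincar\'e constant is at most $1$. For a function $f$ on $\mathbb{R}^n$, the spherical gradient of $\tv\mapsto\E[f(\chi\tv)]$ is $\E[\chi\nabla_{\!\perp}f(\chi\tv)]$, where $\nabla_{\!\perp}$ is the component of the gradient orthogonal to $\tv$. Its squared norm is at most $n\,\E\norm{\nabla_{\!\perp}f(\chi\tv)}^2$. Hence
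\begin{align}
\Var_{\pi_\tau}(f)\leq\int\big(|\partial_rf|^2+L\norm{\nabla_{\!\perp}f}^2\big)d\pi_\tau\leq L\int\norm{\nabla f}^2d\pi_\tau,
\end{align}
where $\partial_r$ is the radial derivative, and~\eqref{eq:FIL} applies to $\pi_\tau$. We have $\D(\pi_\tau\|\gamma)=\D(\nu_\tau\|\omega)$ and, since $\E[\chi^{-2}]=1/(n-2)$, also $\J(\pi_\tau\|\gamma)=\J(\nu_\tau\|\omega)/(n-2)$. The derivative of $\D(\nu_\tau\|\omega)$ is $-\J(\nu_\tau\|\omega)/2$. We conclude that
\begin{align}\label{eq:decay}
\D(\nu_\tau\|\omega)\leq e^{-\beta\tau}\Delta,\qquad\beta\triangleq(n-2)(1+2\kappa).
\end{align}

\subsection{Regions Far from the Ball}\label{S:far}

Suppose that $\Delta>b/4$. Here the uniform input suffices, because a spectral gap improves the EPI, a principle known from~\cite{BN,EM}. Let $\Xv\triangleq\bX-\E[\bX]$ and $M\triangleq\frac n2(\E\norm{\Xv}^2/R^2-1)$. Our choice of origin and Jensen's inequality give
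\begin{align}
\E\norm{\Xv}\geq\E\norm{\bX}\geq R\,e^{\E[\log(TV)]}=R\,e^{(\Delta-1)/n},
\end{align}
so that $M\geq\Delta-1\geq\Delta/2$. Direct computation shows that $\D(\Xv/\sqrt P\,\|\,\gamma)=M+d_n$ and that
\begin{align}\label{eq:unif}
\I(\bX)=\I(\Xv)=\frac n2\log Q+\rho M-\D\big((\Xv+\Zv)/\sqrt Q\,\big\|\,\gamma\big).
\end{align}
For $u\geq0$, the vector $e^{-u}\Xv/\sqrt P+\sqrt{1-e^{-2u}}\,\Zv$ has zero mean and Poincar\'e constant at most $\max(4\psi^2/P,1)\leq L$. The derivative in $u$ of its relative entropy with respect to $\gamma$ is minus its relative Fisher information. We apply~\eqref{eq:FIL} and stop at $e^{-2u}=\rho$. The relative entropy in~\eqref{eq:unif} is then at most $\rho^{1+\kappa}(M+d_n)$. By concavity of $x\mapsto x^\kappa$,
\begin{align}\label{eq:rhok}
\rho^{1+\kappa}\leq\rho\,(1-\kappa/Q).
\end{align}
Since $\CB(R)\leq\frac n2\log Q$, we obtain
\begin{align}
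\I(\bX)\geq\CB(R)+\rho\Big(\frac{\kappa\Delta}{2Q}-d_n\Big).
\end{align}
By the last limit in~\eqref{eq:limits}, this proves~\eqref{eq:goal} for $\Delta>b/4$.

\subsection{Regions Close to the Ball}\label{S:near}

Suppose now that $\Delta\leq b/4$. Let $\Xv_0=RS\Uv$ be the optimal input of $R\sB$, with $S$ independent of $\Tv$. We use the input
\begin{align}
\Xv\triangleq RST\Tv\in\sK.
\end{align}
The function $i$ associated with $\Xv_0$ is radial, so~\eqref{eq:id} becomes
\begin{align}\label{eq:split}
\I(\Xv)=\E[F(T)]-\D(q\|q_0),\qquad F(t)\triangleq\E[i(t\Xv_0)].
\end{align}
We bound the size of the radial displacement first, and then the two terms of~\eqref{eq:split}.

\subsubsection*{Radial Displacement}

Let $a\triangleq e^{b/n}$. By~\eqref{eq:Delta}, $\Pr(TV>a)\leq\Pr(G>b)\leq2\Delta/b\leq1/2$. We can thus apply~\eqref{eq:cheeger} to $(\norm{\xv}/R-a)_+^2$, and then to $(\norm{\xv}/R-a)_+$. This gives
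\begin{align}\label{eq:tail}
\E[(TV-a)_+^2]\leq2(b/n)^2\Pr(TV>a)\leq4b\Delta/n^2.
\end{align}
If $G>3b$, convexity of the exponential gives $e^{(b+1)/n}-1\leq(T-1)/2$. If moreover $V\geq e^{-1/n}$, which happens with probability more than $1/2$ independently of $T$, then
\begin{align}
TV-a\geq e^{-1/n}\big(T-e^{(b+1)/n}\big)\geq(T-1)/3.
\end{align}
By~\eqref{eq:tail}, the event $G>3b$ therefore contributes at most $72b\Delta/n^2$ to $\E[(T-1)^2]$. If instead $G\leq3b\leq n$, then $(T-1)^2\leq4G^2/n^2\leq16b\,\varphi(G)/n^2$. Here we used~\eqref{eq:Delta} for $G\geq0$, and $\varphi(G)\geq G^2/2$ for $G<0$. Altogether,
\begin{align}\label{eq:disp}
R^2\,\E[(T-1)^2]\leq88\,R^2b\Delta/n^2=88\,\rho\,Q\sqrt{\Lambda/n}\;\Delta.
\end{align}

\subsubsection*{Energy Gain}

Since $S$ is not known explicitly, we compare $F$ with $F_{\mathrm G}(t)\triangleq\frac n2\log(1+t^2P)$. The vector $\sqrt P\chi\Uv$ is Gaussian and has the same energy as $R\Uv$. By joint convexity of relative entropy,
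\begin{align}\label{eq:sphere}
\frac n2\log Q-\I(R\Uv)=\D\big(R\Uv+\Zv\,\big\|\,\sqrt P\chi\Uv+\Zv\big)
\leq\frac P2\,\E[(\chi-\sqrt n)^2]\leq\frac{P}{2n}\E[(\chi^2-n)^2]=P.
\end{align}
This holds for every radius. It implies
\begin{align}
\frac n2\log Q-P\leq\CB(R)\leq\frac n2\log(1+P\,\E[S^2])\leq\frac n2\log Q-\frac{n\rho}2(1-\E[S^2]),
\end{align}
and hence $1-\E[S^2]\leq2Q/n$. By~\eqref{eq:id} we have $F(t)\geq\I(t\Xv_0)$. Conditioning on $S$, and using~\eqref{eq:sphere} and the concavity of the logarithm, we get
\begin{align}\label{eq:Flow}
F(t)\geq\E[F_{\mathrm G}(tS)]-t^2P\geq\E[S^2]F_{\mathrm G}(t)-t^2P\geq F_{\mathrm G}(t)-2t^2\rho Q^2.
\end{align}

We also need smoothness. Let $\widehat\xv(\yv)\triangleq\E[\Xv_0\mid\Xv_0+\Zv=\yv]=\yv+\nabla\log q_0(\yv)$, which has norm at most $R$. Then $\nabla i(\xv)=\xv-\E[\widehat\xv(\xv+\Zv)]$. By Gaussian integration by parts, the second derivative of $i$ along a unit vector $\ev$ is $1-\E[\langle\Zv,\ev\rangle\langle\widehat\xv(\xv+\Zv),\ev\rangle]$, and so its modulus is at most $1+R$. The even function $\Phi\triangleq F-F_{\mathrm G}$ therefore satisfies, for $t\geq0$,
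\begin{align}\label{eq:smooth}
|\Phi''(t)|\leq R^2(2+R)\leq3n^{3/2}\rho Q^2,\qquad|\Phi'(t)|\leq3n^{3/2}\rho Q^2\,t.
\end{align}

Put $t=e^{g/n}$, $\Psi(g)\triangleq\Phi(t)-\Phi(1)$, $m\triangleq n^{1/4}$, and $\delta\triangleq\rho Q^2/m$. Note that $F(1)=\CB(R)$, so $\Phi(1)\leq0$. By~\eqref{eq:Flow}, and because $8Q\leq n$,
\begin{align}\label{eq:Psilow}
\Psi(g)\geq-8\delta m\quad\text{if }t\leq2,\qquad\Psi(g)\geq-R^2(t-1)^2\quad\text{if }t\geq2.
\end{align}
For $|g|\leq m$, \eqref{eq:smooth} gives $|\Psi''(g)|=|t^2\Phi''(t)+t\Phi'(t)|/n^2\leq10\delta/m$. Thus $-8\delta m\leq\Psi(\pm m)\leq\pm m\Psi'(0)+5\delta m$, and so $|\Psi'(0)|\leq13\delta$. We claim that, for all $g$,
\begin{align}\label{eq:Psi}
\Psi(g)-\Psi'(0)\,g\geq-42\,\delta\,\varphi(g)-R^2(t-1)^2.
\end{align}
For $|g|\leq m$, the left-hand side is at least $-5\delta g^2/m\geq-10\delta\varphi(g)$. For $|g|>m$, it is at least $-21\delta|g|-R^2(t-1)^2$ by~\eqref{eq:Psilow}, and $|g|\leq2\varphi(g)$. This proves~\eqref{eq:Psi}.

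Finally, $F_{\mathrm G}(e^{g/n})$ is convex in $g$ and has slope $\rho$ at $g=0$. Taking expectations and using~\eqref{eq:Delta}, we obtain
\begin{align}\label{eq:gain}
\E[F(T)]\geq\CB(R)+\rho\Delta-55\,\delta\Delta-R^2\,\E[(T-1)^2].
\end{align}

\subsubsection*{Entropy Loss}

We reserve a fraction $\epsilon\triangleq\kappa/4$ of the noise to absorb the radial displacement, as in the shift reduction argument of~\cite{FMTT}. Let
\begin{align}
\Wv\triangleq RS\Tv+\sqrt{1-\epsilon}\,\Zv,\qquad\Wv_0\triangleq RS\Uv+\sqrt{1-\epsilon}\,\Zv,
\end{align}
and let $\Zv'$ be an independent copy of $\Zv$. Then $q$ is the density of $\Wv+RS(T-1)\Tv+\sqrt\epsilon\,\Zv'$, and $q_0$ is that of $\Wv_0+\sqrt\epsilon\,\Zv'$. Given $\Wv$, the first of these vectors is a mixture of Gaussians with covariance $\epsilon\Iv_n$. The chain rule and the convexity of relative entropy give
\begin{align}\label{eq:shift}
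\D(q\|q_0)\leq\D(\Wv\|\Wv_0)+\frac{R^2\,\E[(T-1)^2]}{2\epsilon}.
\end{align}

To bound $\D(\Wv\|\Wv_0)$, we condition on $S$. The value $S=0$ contributes nothing. For $S>0$, both vectors are Brownian motions at time $1-\epsilon$, started at distance $RS$ from the origin. Their initial directions have laws $\nu$ and $\omega$. We condition also on the squared norm process $W$, which has the same law in the two cases. The skew product decomposition and~\eqref{eq:decay} yield
\begin{align}\label{eq:skew}
\D(\Wv\|\Wv_0)\leq\Delta\;\E\big[e^{-\beta\tau_{1-\epsilon}};\,S>0\big].
\end{align}

Let $k\triangleq1+\kappa$. For $0\leq u\leq1-\epsilon$ and $w>0$, define
\begin{align}
h(u,w)\triangleq(1-z)^k,\qquad z\triangleq\frac{n(1-\epsilon-u)}{w+n(1-\epsilon-u)}\in[0,1].
\end{align}
We have $\partial_u\log h=nk(1-z)/w$, $\partial_w\log h=kz/w$, and $\partial_w^2\log h\leq0$. Therefore
\begin{align}
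\big(\partial_u+2w\partial_w^2+n\partial_w\big)h\leq(nk+2k^2)\,\frac hw\leq\beta\,\frac hw,
\end{align}
where the last step holds as soon as $n\kappa\geq12$. By It\^o's formula, $h(u,W_u)e^{-\beta\tau_u}$ is a bounded supermartingale. At the final time $h=1$, and at the initial time $W_0\leq nP$. The expectation in~\eqref{eq:skew} is thus at most
\begin{align}
\Big(\frac P{Q-\epsilon}\Big)^{1+\kappa}
\stackrel{\eqref{eq:rhok}}{\leq}\rho\,\frac{1-\kappa/Q}{(1-\kappa/(4Q))^2}\leq\rho\Big(1-\frac\kappa{2Q}\Big).
\end{align}
Substituting in~\eqref{eq:shift}, we get
\begin{align}\label{eq:loss}
\D(q\|q_0)\leq\rho\Big(1-\frac\kappa{2Q}\Big)\Delta+\frac2\kappa\,R^2\,\E[(T-1)^2].
\end{align}

We now insert~\eqref{eq:disp}, \eqref{eq:gain}, and~\eqref{eq:loss} in~\eqref{eq:split}. The result is
\begin{align}
\I(\Xv)\geq\CB(R)+\rho\Delta\bigg(\frac\kappa{2Q}-\frac{55\,Q^2}{n^{1/4}}-\frac{264\,Q}\kappa\sqrt{\frac\Lambda n}\bigg).
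\end{align}
By the first two limits in~\eqref{eq:limits}, the bracket is at least $\kappa/(4Q)$. This proves~\eqref{eq:goal} for $\Delta\leq b/4$.

\subsection{Descent on the Volume}\label{S:end}

Fix $n\geq n_0$. Let $\xi(R)\geq0$ be the supremum of $\CB(R')-\C(\sK')$ over all convex bodies $\sK'$ with volume radius $R'\leq R$. Suppose that $R^2/n\leq n^{1/20}$. If $\sK'$ is not elongated, this difference is nonpositive by~\eqref{eq:goal}. If $\sK'$ is elongated, it is at most $\xi(2^{-1/n}R)$ by~\eqref{eq:long}. Hence $\xi(R)\leq\xi(2^{-1/n}R)$. Since $\xi(R)\leq R^2/2$, iteration shows that $\xi(R)=0$.

For an elongated $\sK$, \eqref{eq:long} now gives $\C(\sK)-\CB(R)\geq P/(3Q^2)$, and we recall that $\alpha(\sK)\leq2$. For any other $\sK$, \eqref{eq:goal} gives $\C(\sK)-\CB(R)\geq\kappa P\alpha(\sK)^2/(8Q^2)$, where $1/\kappa$ is a constant multiple of $Q\log^2n$. Both estimates imply~\eqref{eq:main}. This proves Theorem~\ref{T:main} for $n\geq n_0$.

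\subsection{Bounded Dimension}\label{S:small}

We first describe the function $i$ for a bounded, rotation invariant input $\Xv_0$ in dimension $n\geq2$. Let $j_1,j_2,\dots$ be the positive zeros of the Bessel function $J_{n/2-1}$. Its product expansion gives
\begin{align}
\Xi(z)\triangleq\E\big[e^{\sqrt z\,U_1}\big]=\prod_{l\geq1}\big(1+z/j_l^2\big),\qquad\sum_{l\geq1}j_l^{-2}=\frac1{2n}.
\end{align}
We have $q_0(\yv)=\gamma(\yv)e^{\ell(\norm{\yv}^2)}$, where
\begin{align}\label{eq:ell}
\ell(w)\triangleq\log\E\big[e^{-\norm{\Xv_0}^2/2}\,\Xi(w\norm{\Xv_0}^2)\big].
\end{align}
On $[0,\infty)$ it holds that $0\leq\Xi'\leq\Xi$ and $0\leq\Xi''\leq\Xi$. Hence $\ell'$ and $\ell''$ are bounded in terms of the peak amplitude of $\Xv_0$ alone. Let $\chi_n^2(w)$ be a chi-square variable with $n$ degrees of freedom and noncentrality $w$. Then $i(\xv)=\iota(\norm{\xv}^2)$, with $\iota(w)\triangleq w/2-\E[\ell(\chi_n^2(w))]$. The standard identity $\frac d{dw}\E[f(\chi_n^2(w))]=\E[f'(\chi_{n+2}^2(w))]$ gives
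\begin{align}\label{eq:iota}
\iota'(w)=\tfrac12-\E[\ell'(\chi_{n+2}^2(w))],\qquad\iota''(w)=-\E[\ell''(\chi_{n+4}^2(w))].
\end{align}
For $\Xv_0=R\Uv$, the product expansion shows that $\ell'\leq P/2$ and $\ell''<0$. In this case $\iota'\geq(1-P)/2$ and $\iota''>0$.

Now fix $n\geq2$ and let $R\leq1$. Implied constants below depend only on $n$. For $\Xv_0=R\Uv$ we have $\iota'\geq1/4$, so this input is optimal for the ball. By~\eqref{eq:id} and the convexity of $\iota$, every bounded input with $\E\norm{\Xv}^2\geq R^2$ satisfies
\begin{align}\label{eq:low}
\I(\Xv)\geq\CB(R)+\tfrac14\big(\E\norm{\Xv}^2-R^2\big)-\D(q\|q_0).
\end{align}

Let the smallest ball containing $\sK$ be centered at the origin and have radius $(1+\epsilon)R$, where now $\epsilon\geq0$ depends on $\sK$. The center lies in the convex hull of the contact points. Hence it lies in $\sK$, and there is a zero-mean input $\Xv_1\in\sK$ of constant norm $(1+\epsilon)R$. Define $t$, $\Tv$, and $T$ as in Section~\ref{S:gap}, but with respect to this origin, and let $\Xv_2\triangleq RT\Tv\in\sK$. By Jensen's inequality, $\E\norm{\Xv_2}^2=R^2\int t^{n+2}d\omega\geq R^2$. For $\epsilon\leq1$,
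\begin{align}\label{eq:L1}
\int|t-1|\,d\omega\leq\int|t^n-1|\,d\omega=2\int(t^n-1)_+\,d\omega=O(\epsilon).
\end{align}
It follows that $\Xv_2$ and $R\Uv$ can be coupled at mean distance $O(R\epsilon)$. It also follows that $\alpha(\sK)=O(\min(\epsilon,1))$ for every $\epsilon$.

Let $\epsilon\leq1$, and let $\Xv$ equal $\Xv_1$ with probability $p$ and $\Xv_2$ otherwise. The ratio $q(\yv)/\gamma(\yv)$ is the mean of $e^{\langle\Xv,\yv\rangle-\norm{\Xv}^2/2}$. On $2\sB$, the first two derivatives of this function of $\Xv$ are $O(e^{3\norm{\yv}})$. For $\Xv_2$ we use the coupling. For $\Xv_1$ we expand to second order at the origin and use that $\Xv_1$ and $R\Uv$ have zero mean. We obtain $|q-q_0|/\gamma=O((R\epsilon+pR^2)e^{3\norm{\yv}})$. Since $q_0\geq e^{-1/2}\gamma$, there is a constant $c_1=c_1(n)$ such that
\begin{align}\label{eq:chi}
\D(q\|q_0)\leq\int\frac{(q-q_0)^2}{q_0}\leq c_1\big(R^2\epsilon^2+p^2R^4\big).
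\end{align}
By the same expansion, we can choose $c_1$ so that $\D(q\|q_0)\leq c_1R^4$ for every zero-mean input in $2R\sB$.

Let $c_2\triangleq4c_1+2$ and $R\leq1/c_2$. If $\epsilon\leq1/c_2$, we take $p=c_2\epsilon$. Then~\eqref{eq:low} and~\eqref{eq:chi} give
\begin{align}
\C(\sK)-\CB(R)\geq(c_2/2-2c_1)R^2\epsilon^2=R^2\epsilon^2.
\end{align}
If $\epsilon>1/c_2$, we shrink $\Xv_1$ to norm $(1+1/c_2)R$ and use it alone. Then~\eqref{eq:low} gives
\begin{align}
\C(\sK)-\CB(R)\geq\frac{R^2}{2c_2}-c_1R^4\geq\frac{R^2}{4c_2}.
\end{align}
Thus Theorem~\ref{T:main} holds in each fixed dimension with a constant that depends on $n$. Taking the least of these constants over $2\leq n<n_0$, together with that of Section~\ref{S:end}, completes its proof.

\subsection{Nonconvex Regions}\label{S:shell}

The EPI and rearrangement bounds hold for all regions, so one might expect convexity to be a mere convenience of the proof. This is not so.

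\begin{theorem}\label{T:shell}
For each $n\geq3$ there is $\delta_n>0$ such that, for every $R\in(\bar R_n,\bar R_n+\delta_n)$, some spherical shell in $\mathbb{R}^n$ with volume radius $R$ has capacity strictly less than $\CB(R)$.
\end{theorem}

To prove this, let $\Xv_0$ be the optimal input of $R\sB$, and let $R$ decrease to $\bar R_n$. Mutual information is weakly continuous on inputs confined to a fixed ball. Every weak limit of the law of $\Xv_0$ is therefore optimal for $\bar R_n\sB$, and by uniqueness it is the law of $\bar R_n\Uv$. By~\eqref{eq:ell}, \eqref{eq:iota}, and dominated convergence, $\iota''(w)$ is jointly continuous in $w$ and in the input law. It is positive for the limit law. Hence, for $R>\bar R_n$ close enough to $\bar R_n$, we have $\iota''\geq2c_3>0$ on $[0,R^2]$. Fix such an $R$.

A strictly convex function can attain its maximum over an interval only at the endpoints. By the optimality conditions, $\norm{\Xv_0}\in\{0,R\}$. Both values have positive probability, because $R>\bar R_n$ and $\CB(R)>0$. Therefore $\iota(0)=\iota(R^2)=\CB(R)$, and
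\begin{align}
\iota(w)\leq\CB(R)-c_3\,w(R^2-w),\qquad0\leq w\leq R^2.
\end{align}
Let $\mathcal{S}_a\triangleq\{\xv:a\leq\norm{\xv}\leq R\}$. By~\eqref{eq:id}, every input $\Xv\in\mathcal{S}_a$ satisfies
\begin{align}\label{eq:hole}
\I(\Xv)\leq\CB(R)-c_3\,a^2\big(R^2-\E\norm{\Xv}^2\big)-\D(q\|q_0).
\end{align}
Let $p_0\triangleq\Pr(\Xv_0=\mathbf{0})>0$. The laws on $R\sB$ with $R^2-\E\norm{\Xv}^2\leq p_0R^2/2$ form a weakly compact set. On this set $q\neq q_0$, since the second moments differ. By lower semicontinuity, $\D(q\|q_0)$ is bounded below on it by some $c_4>0$, which does not depend on $a$. Thus~\eqref{eq:hole} gives $\C(\mathcal{S}_a)\leq\CB(R)-\min(c_3p_0R^2a^2/2,\,c_4)$.

The shell $\lambda\mathcal{S}_a$, with $\lambda\triangleq(1-(a/R)^n)^{-1/n}$, has volume radius $R$. For small $a$, \eqref{eq:scale} yields
\begin{align}
\C(\lambda\mathcal{S}_a)\leq\CB(R)-\tfrac12c_3p_0R^2a^2-\log\big(1-(a/R)^n\big).
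\end{align}
The last term is of order $a^n$. Since $n\geq3$, the right-hand side is below $\CB(R)$ for small $a>0$. This proves Theorem~\ref{T:shell}.

The SNR $\bar R_n^2/n$ tends to about $3.46$, or $5.4$~dB. For large $n$ it lies within the range of Theorem~\ref{T:main}, so that theorem is false without convexity.

\section{Practical Cases}\label{S:cases}

We return to the two constraints considered in~\cite{FFMB}. Here $n=2N$, the amplitude limit is $A$, and $\Hv$ is the real form of an invertible complex $N\times N$ channel matrix.

\subsection{Total Amplitude Constraint}

With one amplifier for all antennas, $\sX=A\sB$ and $\sK$ is an ellipsoid. The SNR of the equivalent ball is
\begin{align}
P_{\mathrm{TA}}=\frac{A^2\,|\det\Hv|^{1/N}}{2N\sigma_z^2}.
\end{align}
Suppose that $P_{\mathrm{TA}}\leq c\,(2N)^{1/20}$. By Theorem~\ref{T:main}, among all channel matrices with the given $|\det\Hv|$, the capacity is least exactly for those whose singular values are all equal. The hypothesis places no restriction on the condition number of $\Hv$.

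\subsection{Per-Antenna Constraint}

With one amplifier per antenna, $\sX$ is a product of $N$ discs of radius $A$. Since $\Vol(\sB)=\pi^N/N!$, the equivalent ball has
\begin{align}
P_{\mathrm{PA}}=\frac{A^2\,(N!\,|\det\Hv|)^{1/N}}{2N\sigma_z^2}.
\end{align}
For $N\geq2$ the boundary of $\sK$ contains segments, so $\sK$ is never a ball. If $P_{\mathrm{PA}}\leq c\,(2N)^{1/20}$, Theorem~\ref{T:main} then gives
\begin{align}
\C(\sK)>\CB\big(\sqrt{2NP_{\mathrm{PA}}}\big).
\end{align}
In this range, every rate that is achievable on the equivalent unfaded single-amplifier channel is achievable on the per-antenna channel.

\section{Conclusion}\label{S:concl}

We proved that, among convex regions of given volume in $\mathbb{R}^n$, only the ball minimizes the Gaussian channel capacity, as long as the SNR of the ball is at most $c\,n^{1/20}$. In this range the capacity has the same minimizer as the SP bound, and the capacity of the ball is the optimal lower bound in terms of volume. We also showed that, for $n\geq3$ and SNRs just above the single-sphere threshold, a small central hole lowers the capacity at fixed volume.

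We did not optimize the exponent $1/20$, and the constant $c$ given by the proof is very small. Theorem~\ref{T:main} therefore does not certify a particular system of practical size. Whether the ball is the convex minimizer at every SNR remains open, as does the nonconvex problem in the plane.

\end{document}
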